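# THE PRICE OF OVERLAP: SLIDING GROUPS VERSUS DISJOINT BLOCKS ON POSITIVE DEFINITE BLOCK TRIDIAGONAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *overlapped group* (OG) method solves a linear system by sliding a window of $D$ unknowns forward one position at a time. It performs every solve of the block Gauss-Seidel (BGS) method with blocks of size $D$, and $D-1$ more between consecutive blocks. We ask how much these extra solves can hurt the asymptotic convergence rate. For symmetric positive definite matrices that are block tridiagonal with $D\times D$ blocks, we obtain three answers. (1) Given the block Jacobi spectral radius $\mu\in(0,1)$, the OG spectral radius, over all block sizes and numbers of blocks, takes exactly the values in an explicit interval $[0,\Psi(\mu))$. Here $\Psi(\mu)<1$ if and only if $\mu<1/2$. (2) For $\mu>1/2$ and off-diagonal blocks of rank at most $r$, the smallest possible OG spectral gap is $r^{-(2/\pi)\arcsin\mu+o(1)}$ as $r\to\infty$. (3) For matrices of half-bandwidth $B\le D$, the smallest possible ratio of the OG gap to the BGS gap is of exact order $1/B$, uniformly in $D$.

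## 1 Introduction

Consider the $N\times N$ symmetric positive definite (SPD) system
$$Ax=b.\tag{1}$$
Many iterative methods for (1) solve repeatedly for a group of unknowns while holding the others fixed. The groups may be *disjoint* or *overlapping*.

### 1.1 Disjoint Groups

When $A$ is block tridiagonal, the rate of the BGS method is known exactly. If $\mu$ is the spectral radius of the block Jacobi matrix, then $\mu<1$ and, by Young's theorem [2],
$$\rho_{BGS}=\mu^2.\tag{2}$$
The size of the blocks, their number, and their entries matter only through $\mu$.

### 1.2 Overlapping Groups

Bioucas-Dias [1] introduced the OG method with the groups $\{i,\dots,i+D-1\}$. He proved that it converges for SPD matrices and showed that, after preprocessing, a sweep costs about as much as a point Gauss-Seidel sweep. It is a multiplicative Schwarz method with maximal overlap. In all his comparisons with BGS at equal group size $D>1$, OG is the faster method. He also observed, in a separate example, that $D=2$ can be slightly worse than $D=1$.

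For M-matrices, additional overlap does not increase a suitable weighted maximum norm of the iteration matrix [3]. For SPD matrices, the standard estimates [4], [5], [6] deteriorate with the number of groups that interact with a given one. Applied directly to block tridiagonal matrices, they bound the gap $1-\rho_{OG}$ from below by a multiple of $(1-\mu)/D^2$. More specific results exist for two subdomains under block diagonal dominance [7], for maximally overlapping smoothers in local Fourier analysis [8], and for asymptotic spectral distributions [9]. We know of no counterpart of (2) for overlapping groups.

### 1.3 Rationale of the Comparison

The motivation given for the OG method is that, when interactions are local, sliding the window should improve on jumping from block to block. This raises a question: *given the rate of the block method on a matrix, what can the rate of the sliding method be on the same matrix?*

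Every additional solve lowers the energy, so one might expect little harm. However, many small projections can carry an error along almost intact where one large projection would destroy it, as in the quantum Zeno effect [10]. Whether this affects the spectral radius depends on a second mechanism. Each sweep moves the surviving error one block backwards, so it eventually leaves the system unless the coupling is strong enough to hold it in place. We show that "strong enough" means precisely $\mu\ge1/2$, that is, $\rho_{BGS}\ge1/4$.

Two of our devices have close precedents. The geometric weights in Appendix A.1 adapt the diagonal scaling behind (2). Fractional powers of functions with positive real part, used in Appendix A.3, also underlie Denisov's examples of growing orthogonal polynomials [11].

Section 2 describes a sweep geometrically, and Section 3 prepares the construction of slow examples. Section 4 states the three theorems. Section 5 gives numerical values, and Section 6 concludes. The longer proofs are in the Appendix.

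## 2 The Overlapped Group Sweep

Throughout, $A$ is SPD and block tridiagonal with $m\ge2$ blocks of size $D$. If $D$ does not divide $N$, we append an identity matrix, which changes none of the spectral radii considered.

Orthogonality and the norm $\|\cdot\|$ refer to the inner product $\langle x,y\rangle=x^*Ay$. Let $V_i$ be the coordinate subspace of the group $\{i,\dots,i+D-1\}$, called a *window*, and let $P_V$ be the orthogonal projector onto $V$. The OG iteration matrix is
$$M=(I-P_{V_{N-D+1}})\cdots(I-P_{V_1}),\qquad \rho_{OG}=\rho(M)<1.$$

The blocks $H_1,\dots,H_m$ are among the windows. In bases that are orthonormal within each block, the matrix becomes $I+\Gamma+\Gamma^T$, with $\Gamma$ strictly block lower triangular and $\|\Gamma+\Gamma^T\|_2=\mu$. We write $p\cdot p'$ and $|p|$ for the Euclidean product and norm in such coordinates. The coupling of $H_k$ with $H_{k+1}$ is a map $K:H_{k+1}\to H_k$ with $\|K\|_2\le\mu$.

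The passage from $H_k$ to $H_{k+1}$ is called a *slide*. Its windows are $L_t\oplus R_t$ for $t=0,\dots,D$, where $L_t$ decreases from $H_k$ to $0$ and $R_t$ increases from $0$ to $H_{k+1}$. Let $e_t$ be the error after the solve on $L_t\oplus R_t$. The *increment*
$$\Delta_t=e_{t-1}-e_t=p_t+q_t,\qquad p_t\in L_t,\quad q_t\in R_t,$$
satisfies $\|\Delta_t\|^2=\|e_{t-1}\|^2-\|e_t\|^2$ and is orthogonal to $L_t\oplus R_{t-1}$. Consequently,
$$p_t\cdot(p_s+Kq_s)=0\quad(s\le t),\qquad q_s\cdot(q_t+K^Tp_t)=0\quad(s<t).\tag{3}$$

## 3 Schedules and Links

It is easier to design subspaces than matrix entries.

**Definition 1** *Let $H_1\oplus\dots\oplus H_m$ carry a block tridiagonal inner product, with $\dim H_k=d$ for all $k$. A* schedule *specifies, for each $k<m$, a finite sequence of pairs $(L,R)$ from $(H_k,0)$ to $(0,H_{k+1})$, with $L$ decreasing and $R$ increasing. Its* sweep *applies $I-P_{L\oplus R}$ for all these pairs in order.*

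**Lemma 1** *If a schedule has a sweep of spectral radius $\rho$ and $\varepsilon>0$, then there is an SPD block tridiagonal matrix with $D=2d$ and $\rho_{OG}>\rho-\varepsilon$. It has the same block Jacobi radius and the same off-diagonal ranks as the given inner product.*

**Proof** Between consecutive pairs, first shrink $L$ and then enlarge $R$, one dimension at a time. Each inserted window lies in the preceding or the following original window, so the sweep is unchanged.

Add to each block $d$ uncoupled *dummy* dimensions. Accompany each removal from $H_k$ by the entry of a dummy of block $k+1$, and each entry in $H_{k+1}$ by the removal of a dummy of block $k$. Every step now exchanges one dimension for another, and the old sweep is a direct summand of the new one.

Each enlarged block carries an increasing flag $R_t$ and a decreasing flag $L_t$, of dimensions $t$ and $D-t$. (Choose the missing flags of the two end blocks freely.) An arbitrarily small perturbation of the flags makes $R_t\cap L_t=0$ for all $t$. Choose $b_t$ spanning $R_t\cap L_{t-1}$. Then $b_1,\dots,b_t$ span $R_t$ and $b_{t+1},\dots,b_D$ span $L_t$, so in these bases the windows are those of the OG method. The spectral radius depends continuously on the flags. **Q.E.D.**

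**Definition 2** *A* link *consists of Euclidean spaces $X,Y$, a linear map $K:Y\to X$, and vectors $p_t\in X$, $q_t\in Y$, $1\le t\le n$, satisfying (3). Put $g=\sum q_t$ and $h=-\sum p_t$, and let $\hat g,\hat h$ be the corresponding unit vectors. The link is* exact with parameters $(a,\sigma)$ *if*
$$|h|=\sigma|g|>0,\qquad K\hat g=a\hat h,\qquad K^T\hat h=a\hat g.$$

Suppose that $X\subset H_k$ and $Y\subset H_{k+1}$ are coupled by $K$. The link defines the schedule
$$(H_k,0),\ (L_1,R_1),\dots,(L_n,R_n),\ (0,H_{k+1}),$$
with $L_t=\operatorname{span}\{p_s:s\ge t\}$ and $R_t=\operatorname{span}\{q_s:s\le t\}$.

**Lemma 2** *If $e\perp H_k$ and $e'=e-\tau(g-h)\perp H_{k+1}$ for a real $\tau$, then this schedule carries $e$ to $e'$.*

**Proof** Put $e_t=e-\tau\sum_{s\le t}(p_s+q_s)=e'+\tau\sum_{s>t}(p_s+q_s)$. By (3), the first expression is orthogonal to $L_t$ and the second to $R_t$. Moreover, $e_{t-1}-e_t\in L_t\oplus R_t$. **Q.E.D.**

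Define
$$\alpha(s)=\frac2\pi\arcsin s.$$
The next lemma, proved in Appendix A.3, provides links that lose almost nothing.

**Lemma 3** *Let $0<a_0<s_0<1$ and $\varepsilon>0$. There is a constant $C$ such that, for every large integer $\ell$, some exact link satisfies*
$$|a-a_0|\le\varepsilon,\quad 0<1-\sigma\le C\ell^{-\alpha(s_0)},\quad \|K\|_2\le s_0+\varepsilon,\quad \dim X,\dim Y\le C\ell\ln\ell .$$

## 4 Convergence Analysis

For $0<\mu<1$, let
$$c=\frac{\mu}{2-\mu},\qquad \Psi(\mu)=\min_{c<\xi\le1}\frac{\xi^2(1-c\xi)}{\xi-c}.\tag{4}$$
We have the identity
$$\xi^2(1-c\xi)-(\xi-c)=(1-\xi)\big(c(1+\xi+\xi^2)-\xi\big).\tag{5}$$
It shows that $\Psi(\mu)=1$ when $c\ge1/3$, that is, when $\mu\ge1/2$. For $\mu<1/2$ it shows that $\Psi(\mu)<1$, and differentiation locates the minimum at
$$\xi=\frac{1+3c^2-\sqrt{(1-c^2)(1-9c^2)}}{4c}.\tag{6}$$

**Theorem 1** *Let $0<\mu<1$. Consider all SPD block tridiagonal matrices, with any block size $D$ and any number of blocks, whose block Jacobi radius is $\mu$. The set of values of $\rho_{OG}$ on these matrices is exactly $[0,\Psi(\mu))$.*

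Thus $\rho_{BGS}<1/4$ guarantees an OG rate independent of $D$ and $N$, and no value $\rho_{BGS}\ge1/4$ does. Since $\Psi(\mu)>\mu$, the OG method can be slower than block Jacobi for every $\mu\in(0,1)$. As $\mu\to0$ we have $\Psi(\mu)\sim2\mu$, in contrast with (2).

Above the threshold, the slowdown is governed by the rank of the coupling.

**Theorem 2** *Let $A$ be SPD and block tridiagonal, with block Jacobi radius $\mu$ and off-diagonal blocks of rank at most $r$, where $r\ge1$. Then, for every block size,*
$$1-\rho_{OG}\ \ge\ \frac{1-\mu}{66\,(16r)^{\alpha(\mu)}}.\tag{7}$$
*Conversely, let $1/2<\mu<1$ and $\beta<\alpha(\mu)$. For every large $r$, some such matrix with $D=O(r)$ has $1-\rho_{OG}\le r^{-\beta}$.*

The worst-case exponent of $r$ therefore jumps from $0$ to $1/3$ as $\mu$ crosses $1/2$.

Finally, call $A$ *$B$-banded* if $a_{ij}=0$ for $|i-j|>B$. Such a matrix is block tridiagonal for every $D\ge B$.

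**Theorem 3** *For all integers $D\ge B\ge1$,*
$$\frac1{2112\,B}\ \le\ \inf_A\ \frac{1-\rho_{OG}}{1-\rho_{BGS}}\ \le\ \frac{128}{B},$$
*where the infimum is over SPD $B$-banded matrices of all orders, and both methods use groups of size $D$.*

Locality thus limits the damage to a factor of order $B$, whatever the condition number. A window much longer than the bandwidth does not remove this factor.

## 5 Numerical Values

Table 1 evaluates (4) by means of (6).

| $\mu$ | 0.10 | 0.20 | 0.30 | 0.40 | 0.45 | 0.50 |
|---|---|---|---|---|---|---|
| $\rho_{BGS}$ | 0.010 | 0.040 | 0.090 | 0.160 | 0.2025 | 0.250 |
| $\sup\rho_{OG}=\Psi(\mu)$ | 0.209 | 0.433 | 0.661 | 0.870 | 0.952 | 1 |

Table 1: The BGS spectral radius and the worst OG spectral radius compatible with it.

Example 2 of [1] has $B=5$, and for $D=10$ the reported value of $\rho_{BGS}$ is $0.11790$. Theorem 1 then gives $\rho_{OG}<0.76$. The reported value, $0.00004$, lies near the favorable end of this range.

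## 6 Concluding Remarks

For SPD block tridiagonal matrices, Young's identity has a sliding counterpart: the single value $\mu^2$ is replaced by the interval $[0,\Psi(\mu))$. Below $\mu=1/2$, the OG rate is bounded independently of the window length. Above it, the gap can close as a power of the coupling rank.

These are worst-case statements. The examples for Theorems 1 and 2 are block tridiagonal, and we do not claim that they can be taken $D$-banded or Toeplitz. The examples for Theorem 3 are banded but ill conditioned. We have not determined the exponent at $\mu=1/2$ itself, and we have not optimized the numerical constants.

## A Appendix

### A.1 The Upper Bound in Theorem 1

We may assume $\mu<1/2$. Let $\xi\in(c,1)$ be given by (6), and let $Mx=\lambda x$ with $x=(x_1,\dots,x_m)\ne0$ in the coordinates of Section 2.

After the solve on $H_k$, the earlier blocks have their final values and the later ones are untouched. The error at that moment is therefore
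$$e^{(k)}=(\lambda x_1,\dots,\lambda x_{k-1},z_k,x_{k+1},\dots,x_m),\qquad z=-(\lambda\Gamma+\Gamma^T)x,\tag{8}$$
and $z_m=\lambda x_m$.

Consider $\tilde e=(\lambda x_1,\dots,\lambda x_k,x_{k+1},\dots,x_m)$. It differs from $e^{(k)}\perp H_k$ only in block $k$, and from $e^{(k+1)}\perp H_{k+1}$ only in block $k+1$. Hence
$$\|e^{(k)}\|^2+|\lambda x_k-z_k|^2=\|\tilde e\|^2=\|e^{(k+1)}\|^2+|x_{k+1}-z_{k+1}|^2 .$$
Since $\|e^{(k+1)}\|\le\|e^{(k)}\|$, we obtain
$$|\lambda x_k-z_k|\le|x_{k+1}-z_{k+1}|,\qquad k<m.$$

Put $y_k=\xi^{-k}x_k$, normalize so that $|y|=1$, and let $W=(\lambda\xi^{-1}\Gamma+\xi\Gamma^T)y$. Squaring the last inequalities and summing with weights $\xi^{-2k}$ gives
$$|\lambda y+W|\le\xi\,|y+W|.$$

Let $\gamma=y^*\Gamma y$. Each matrix $e^{i\phi}\Gamma+e^{-i\phi}\Gamma^T$ is unitarily similar to $\Gamma+\Gamma^T$, so $|\gamma|\le\mu/2$. Write $W=\omega y+W^\perp$, where $\omega=\lambda\gamma/\xi+\xi\bar\gamma$ and $y^*W^\perp=0$. Then
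$$|\lambda+\omega|^2+(1-\xi^2)|W^\perp|^2\le\xi^2|1+\omega|^2 .$$
So $\lambda+\omega=\zeta\xi(1+\omega)$ for some $|\zeta|\le1$, with $|\zeta|<1$ if $W^\perp\ne0$. Solving for $\lambda$ yields
$$\lambda=f(\zeta):=\xi^2\,\frac{\zeta+(\zeta\xi-1)\bar\gamma}{\xi(1-\zeta\gamma)+\gamma}.$$

For $|\zeta|\le1$, the number $w=\gamma/(1-\zeta\gamma)$ satisfies $|w|\le c<\xi$. Thus $f$ has no pole in the closed unit disc. On the unit circle,
$$|f(\zeta)|=\xi^2\left|\frac{1+\xi w}{\xi+w}\right|=\xi^2\left|\xi+\frac{1-\xi^2}{\xi+w}\right|\le\xi^2\,\frac{1-c\xi}{\xi-c}=\Psi(\mu).$$
The maximum principle gives $|\lambda|\le\Psi(\mu)$.

Suppose that equality holds. Then $|\gamma|=\mu/2$, since otherwise $|w|<c$. Also $|f(0)|\le\xi^2c/(\xi-c)<\Psi(\mu)$, so $|\zeta|=1$ and $W^\perp=0$. It follows that $y$ is an eigenvector both of some $e^{i\phi}\Gamma+e^{-i\phi}\Gamma^T$ and of $\lambda\xi^{-1}\Gamma+\xi\Gamma^T$. These two combinations have linearly independent coefficients, because $|\lambda|=\Psi(\mu)>\xi^2$. So $y$ is an eigenvector of the nilpotent matrix $\Gamma$. This gives $\gamma=0$, a contradiction. **Q.E.D.**

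### A.2 Proof of Inequality (7)

If $\mu=0$, then $A$ is block diagonal and $M=0$. Assume $\mu>0$ and write $\alpha=\alpha(\mu)$. The first two steps concern one slide.

*Step 1: the steps of the slide split into at most $8r$ consecutive pieces, on each of which*
$$\Big\|\sum\Delta_t\Big\|^2\le3\sum\|\Delta_t\|^2.\tag{9}$$

Factor $K=GH^T$, where $G$ and $H$ have $r$ columns and norms below $1$. With $\Pi$ denoting Euclidean projectors, put
$$X_t=G^T\Pi_{L_t}G,\qquad Y_t=H^T\Pi_{R_t}H,\qquad d_{st}=\det(I-X_sY_t).$$
The matrices $X_t$ decrease and the matrices $Y_t$ increase. The number $d_{st}$ is the Gram determinant of the union of orthonormal bases of $L_s$ and $R_t$.

Let $f_i$ be a unit vector of $R_i$ orthogonal to $R_{i-1}$. Then $\Delta_i$ is a multiple of the unit vector $u_i$ obtained by orthogonalizing $f_i$ against $L_i\oplus R_{i-1}$. For $s<i\le t$, the vectors $u_{s+1},\dots,u_{i-1}$ lie in $L_s\oplus R_{i-1}$, and
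$$\operatorname{dist}(u_i,L_s\oplus R_{i-1})^2\ge\frac{\operatorname{dist}(f_i,L_s\oplus R_{i-1})^2}{\operatorname{dist}(f_i,L_t\oplus R_{i-1})^2}=\frac{d_{si}/d_{s,i-1}}{d_{ti}/d_{t,i-1}}.$$
Multiplying over $i$, we find that the Gram determinant of $u_{s+1},\dots,u_t$ is at least
$$\kappa_{st}=\frac{d_{st}d_{ts}}{d_{ss}d_{tt}}.$$

Introduce the potential $\varphi_t=\operatorname{tr}\big[(I-X_t)(I-Y_tX_t)^{-1}\big]$. We claim that it is nondecreasing, takes values in $[0,r]$, and satisfies
$$s<t,\quad \varphi_t-\varphi_s\le\tfrac14\quad\Longrightarrow\quad\kappa_{st}\ge\tfrac12.\tag{10}$$
We prove $\kappa_{st}\ge1-2(\varphi_t-\varphi_s)$. Replacing every $X_t$ by $X_t+\varepsilon I$ and letting $\varepsilon\to0$, we may assume the $X_t$ invertible. Put
$$E=X_s^{-1}-I\le E'=X_t^{-1}-I,\qquad F'=I-Y_t\le F=I-Y_s.$$
These four matrices are positive definite, and
$$\varphi_s=\operatorname{tr}E(E+F)^{-1}\in[0,r],\qquad \kappa_{st}=\frac{\det(E+F')\det(E'+F)}{\det(E+F)\det(E'+F')}.$$
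These expressions, and the analogous one for $\varphi_t$, are invariant under a common congruence. So assume $E'+F=I$; in particular, $E'$ and $F$ commute.

The matrices $P=(E+F)^{-1}-I$ and $Q=(E'+F')^{-1}-I$ satisfy
$$0\le P\le F^{-1}-I,\qquad 0\le Q\le E'^{-1}-I.$$
Direct computation gives
$$\kappa_{st}=\det(I-PQ),\qquad \varphi_t-\varphi_s=\operatorname{tr}(FP)+\operatorname{tr}(E'Q)\ge0 .$$
Split $P^{1/2}Q^{1/2}=P^{1/2}E'Q^{1/2}+P^{1/2}FQ^{1/2}$ and take Frobenius norms:
$$\operatorname{tr}(PQ)\le2\operatorname{tr}(PE'QE')+2\operatorname{tr}(QFPF)\le2\operatorname{tr}\big((P+Q)E'F\big)\le2(\varphi_t-\varphi_s).$$
The eigenvalues of $PQ$ are nonnegative and $\kappa_{st}>0$. Hence $\kappa_{st}\ge1-\operatorname{tr}(PQ)$, which proves the claim.

A Gram matrix of unit vectors with largest eigenvalue $\Lambda$ has determinant at most $\Lambda e^{1-\Lambda}$. So determinant at least $1/2$ forces $\Lambda<3$, which gives (9) for the steps $s+1,\dots,t$ in (10).

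Now divide $[0,r]$ into $4r$ intervals of length $1/4$. Fewer than $4r$ steps move $\varphi$ from one interval to another; make each of them a piece. The remaining steps form at most $4r$ runs, and (10) applies to each run.

*Step 2: combining the pieces.* Let $\delta^j=p^j+q^j$, $1\le j\le\nu\le8r$, be the sums of the increments over the pieces. By (3), we have $\langle p^j,\delta^i\rangle=\langle q^i,\delta^j\rangle=0$ for $i<j$. Consider the polynomial
$$Z(\zeta)=\sum_j\|\delta^j\|^2+2\sum_{i<j}\zeta^{j-i}\langle\delta^i,\delta^j\rangle,$$
which has degree less than $\nu$. We may assume $Z(0)>0$.

For $|\zeta|=1$, put $p=\sum\zeta^jp^j$ and $q=\sum\zeta^jq^j$. Then $\operatorname{Re}Z=\|p+q\|^2$. The orthogonality relations give $\operatorname{Im}Z=2\operatorname{Im}\langle p,p+q\rangle$. Therefore
$$Z(\zeta)=|p|^2+|q|^2+2p^*Kq,\qquad |2p^*Kq|\le\mu\big(|p|^2+|q|^2\big).$$
Thus $Z$ maps the unit circle, and hence the disc, into the sector $|\arg Z|\le\arcsin\mu=\alpha\pi/2$. Schwarz's lemma gives
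$$|Z(\zeta)|\le Z(0)\left(\frac{1+|\zeta|}{1-|\zeta|}\right)^\alpha .$$

Take $|\zeta|=1-1/\nu$; the case $\nu=1$ is trivial. By the maximum principle for $Z(\zeta)/\zeta^{\nu-1}$ outside this circle, $Z(1)\le e(2\nu)^\alpha Z(0)$. Together with (9), this shows that over the whole slide
$$\Big\|\sum_t\Delta_t\Big\|^2\le3e(16r)^\alpha\sum_t\|\Delta_t\|^2.\tag{11}$$

*Step 3: the whole sweep.* Start from an error $x$, and let $e^{(k)}$ be the error after the solve on $H_k$. Put $e^{(0)}=x$, $\delta_k=e^{(k-1)}-e^{(k)}$ and $\delta_0=0$.

We have $e^{(k)}\perp H_k$. For $j\le k-2$, the vector $\delta_j\in H_{j-1}+H_j$ is also orthogonal to $H_k$. Hence $P_{H_k}x=P_{H_k}(\delta_{k-1}+\delta_k)$. Since $I-\sum P_{H_k}$ is the block Jacobi matrix, (11) gives
$$(1-\mu)\|x\|^2\le\sum_k\|P_{H_k}x\|^2\le4\sum_k\|\delta_k\|^2\le12e(16r)^\alpha\big(\|x\|^2-\|Mx\|^2\big).$$
Finally, $1-\rho_{OG}\ge(1-\|M\|^2)/2$ and $24e<66$. **Q.E.D.**

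### A.3 Proof of Lemma 3

We build an approximately exact link, reduce its error, and then remove the error. The last two stages are needed because an approximate eigenvector of the nonnormal matrix $M$ need not locate an eigenvalue.

*Step 1: an approximate link.* Let $\alpha=\alpha(s_0)$, and let $\Lambda$ be a large integer. Define
$$\psi(z)=\frac\alpha2\ln\frac{1+(1-1/\ell)z}{1-(1-1/\ell)z},\qquad \chi(z)=\frac{a_0(1-\theta)}{1-\theta z},\qquad \theta=1-\frac1{\Lambda^2\ell}.$$
On the circle $z=e^{ix}$, put $v=2\operatorname{Im}\psi$, so that $|\sin v|\le s_0$.

Let $X$ and $Y$ be copies of the real Hilbert space of complex functions with inner product $\operatorname{Re}\int\bar f_1f_2\sec v\,dx/2\pi$. Let $K$ be multiplication by $i\sin v+\bar\chi\cos v$. For $1\le t\le n=\Lambda^4\ell$, put
$$p_t=-z^t\sinh\psi,\qquad q_t=z^t\,\overline{\cosh\psi}.$$
Since $\psi=\bar\psi+iv$, the addition formulas give
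$$(p_t+Kq_t)\sec v=z^t\,\overline{(\chi\cosh\psi-\sinh\psi)},\qquad (q_t+K^Tp_t)\sec v=z^t(\cosh\psi-\chi\sinh\psi).$$
The functions $\psi$ and $\chi$ are analytic in the closed disc, and $\psi(0)=0$. So (3) holds.

In the following estimates the constants are independent of $\Lambda$ and $\ell$.

- We have $|\chi|\le a_0$ everywhere, $\chi=O(1/\Lambda)$ for $|x|\ge1/(\Lambda\ell)$, and $v=O(\ell|x|)$. Hence $\|K\|_2\le s_0+O(1/\Lambda)$.
- Everywhere, $|e^{\pm2\psi}|\le(2\ell)^\alpha$.
- On the arc $|x|\le1/(\Lambda^3\ell)$, the modulus $|e^{2\psi}|$ is of exact order $\ell^\alpha$, the multiplier of $K$ equals $a_0+O(1/\Lambda)$, and $\overline{\cosh\psi}-\sinh\psi=O(\Lambda^{-3}+\ell^{-\alpha})|e^\psi|$.
- The Fejér kernel $|\sum_tz^t|^2/n$ has mass $O(1/\Lambda)$ outside that arc.

It follows that $|g|^2$ is of exact order $n\ell^\alpha$, and that
$$|g-h|+|Kg-a_0g|+|K^Th-a_0h|=O(\Lambda^{-1/2}+\ell^{-\alpha})\,|g|.$$
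Moreover, $|\cosh\psi|^2-|\sinh\psi|^2=\cos v$ gives $|g|^2-|h|^2=n$. So for $\sigma=|h|/|g|$, the quantity $1-\sigma$ is positive and of exact order $\ell^{-\alpha}$.

Replace $X$ and $Y$ by the spans of the $p_t$ and of the $q_t$, compress $K$ to them, and scale so that $|g|=1$. Given $\varepsilon_1>0$, fix $\Lambda$ large. For all large $\ell$ we then have $\|K\|_2\le s_0+\varepsilon_1$ and
$$Kg=a\hat h+u,\qquad K^T\hat h=ag+u',\qquad u\perp\hat h,\quad u'\perp g,\tag{12}$$
with $|a-a_0|,|u|,|u'|\le\varepsilon_1$.

*Step 2: reducing the error.* Run orthogonal copies $j=-J,\dots,J$ of this link one after another, scaling the vectors of copy $j$ by $w_j=2^{-|j|}$. To the direct sum of the maps $K$, add the maps
$$-\frac{w_j}{w_{j+1}}\,ug^T-\frac{w_{j+1}}{w_j}\,\hat hu'^T$$
from copy $j+1$ of $Y$ to copy $j$ of $X$. The relations (3) involve $p_t\cdot Kq_s$ only for $s\le t$, so they still hold.

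The norm of $K$ grows by at most $4\varepsilon_1$. The added terms cancel $u$ in every copy except the last, and $u'$ in every copy except the first. After renormalization, (12) holds with the same $a$ and $\sigma$, and with $|u|,|u'|\le2^{-J}\varepsilon_1$. Put $\eta=1/\ell$, and take $J=O(\ln\ell)$ so that $|u|,|u'|\le\eta^4$.

*Step 3: removing the error.* Adjoin orthonormal vectors $b,b_0$ to $X$, and $f,f'$ to $Y$. For a scalar $\kappa$, put $v_0=\kappa\hat h+\eta b_0$. Use the following sequence of pairs, in which $t$ runs over the old indices:
$$(-\eta^2v_0,\ \eta^2f),\qquad \big(p_t+\kappa(\hat h\cdot p_t)b,\ \ q_t-\kappa(\hat h\cdot p_t)f\big),\qquad(0,\ \eta f').$$
Define the new coupling by
$$\tilde Kf=v_0,\qquad \tilde Kf'=\nu',\qquad \tilde Ky=Ky+(\nu\cdot y)b_0\quad(y\in Y).$$
Substitution verifies (3) for every choice of $\kappa$, $\nu$ and $\nu'$. The new sums are
$$\tilde g=g+(\kappa\sigma+\eta^2)f+\eta f',\qquad \tilde h=(\sigma+\eta^2\kappa)\hat h+\kappa\sigma b+\eta^3b_0 .$$

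Put $\lambda_2=a(\sigma+\eta^2\kappa)$ and $\lambda_1=\lambda_2|\tilde g|^2/|\tilde h|^2$. We choose the parameters in turn.

1. The $f$-component of $\tilde K^T\tilde h-\lambda_2\tilde g$ is $\kappa\sigma(1-\lambda_2)+\eta^2(\kappa^2+\eta^2-\lambda_2)$. It is negative at $\kappa=0$, and positive at $\kappa=C\eta^2$ for a suitable constant $C$. Choose a zero $\kappa=O(\eta^2)$.
2. The $Y$-component vanishes for $\nu=-(\sigma+\eta^2\kappa)u'/\eta^3=O(\eta)$.
3. Define $\nu'$ by $\tilde K\tilde g=\lambda_1\tilde h$. Since $\lambda_1=a/\sigma+O(\eta^2)$, equation (12) gives $\eta\nu'=O(\eta^2)$.

Now $\tilde K^T\tilde h-\lambda_2\tilde g$ is a multiple of $f'$. Its product with $\tilde g$ is $\lambda_1|\tilde h|^2-\lambda_2|\tilde g|^2=0$, so it vanishes. The new link is therefore exact.

In this step the parameters $a$ and $\sigma$ changed by $O(\ell^{-2})$, and the norm of $K$ by $O(\ell^{-1})$. Taking $\varepsilon_1$ small in terms of $\varepsilon$ completes the proof. **Q.E.D.**

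### A.4 The Examples in Theorems 1 and 2

Take an exact link with $0<a<1/2$, $a\le\sigma\le1$ and $\|K\|_2<1$. Let $X'$ and $Y'$ be the orthogonal complements of $\hat h$ in $X$ and of $\hat g$ in $Y$.

Let each block be an orthogonal sum $H_k=\mathbb Rn_k\oplus X'\oplus Y'$, where $n_k$ is a unit vector. Place a copy of the link between each pair $H_k,H_{k+1}$, identifying $\hat h$ with $-n_k$ and $\hat g$ with $n_{k+1}$. By exactness, $\Gamma+\Gamma^T$ is the direct sum of a tridiagonal matrix with off-diagonal entries $-a$ and of uncoupled pairs of norm at most $\|K\|_2$. The form is therefore positive definite, and its block Jacobi radius is at most $\max(2a,\|K\|_2)$.

**Lemma 4** *Suppose that $0<\rho_0<\sigma$ and that*
$$T(\xi)=a\rho_0-\rho_0(1-\sigma a)\xi+(\sigma-a)\xi^2-\sigma a\xi^3$$
*is positive on $[0,1]$. Then, for some $m$, the sweep of this schedule has a real eigenvalue $\lambda\le-\rho_0$.*

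**Proof** We seek an eigenvector $\sum x_kn_k$ with $\lambda=-\rho$. Put $x_0=x_{m+1}=0$, and define $e^{(k)}$ as in (8), with $z_k=a(\lambda x_{k-1}+x_{k+1})$. Then $e^{(k)}\perp H_k$. By Lemma 2, it suffices to have
$$z_k-\lambda x_k=\sigma(x_{k+1}-z_{k+1})\quad(1\le k<m),\qquad z_m=\lambda x_m.$$

Set $y_j=x_{m+1-j}$. These conditions hold if $y_0=0$, $y_1=a$, $y_2=1$,
$$a\rho\,y_j-\rho(1-\sigma a)y_{j-1}+(\sigma-a)y_{j-2}-\sigma a\,y_{j-3}=0\qquad(j\ge3),$$
and $y_{m+1}=0$. Use the recursion to define $y_j(\rho)$ for all $j$.

For $\rho=\rho_0$, we have $\sum y_j\xi^j=\xi\,l(\xi)/T(\xi)$, where $l$ is a nonzero real polynomial of degree at most one. The polynomial $T$ is positive on $(-\infty,1]$, and the product of its roots is $\rho_0/\sigma<1$. So it has a nonreal root inside the unit disc, and this root is a pole of the series.

A power series with nonnegative coefficients is singular at the positive point of its circle of convergence (Pringsheim's theorem). Since $T$ has no root in $[0,1]$, some $y_j(\rho_0)$ with $j\ge3$ is negative. On the other hand, $y_j(\rho)\to((1-\sigma a)/a)^{j-2}>0$ as $\rho\to\infty$. Hence $y_j(\rho)=0$ for some $\rho>\rho_0$. Take $m=j-1$. **Q.E.D.**

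For $\sigma=1$ and $c=a/(1-a)$, the polynomial becomes
$$T(\xi)=(1-a)\big[\xi^2(1-c\xi)-\rho_0(\xi-c)\big].\tag{13}$$

*Completion of Theorem 1.* Let $0\le\rho<\rho_0<\Psi(\mu)$. By (4) and (13), $T>0$ on $[0,1]$ when $(a,\sigma)=(\mu/2,1)$, and therefore for all nearby parameters. Apply Lemma 3 with $a_0$ slightly below $\mu/2$, with $a_0<s_0<\mu$, and with $\varepsilon$ small. Lemmas 4 and 1 then give a matrix with block Jacobi radius at most $\mu$ and $\rho_{OG}>\rho$.

Multiply its off-diagonal blocks by $t\in[0,1]$. The matrix stays SPD, and $M=0$ at $t=0$. So some $t$ gives $\rho_{OG}=\rho$.

To make the block Jacobi radius exactly $\mu$, append an uncoupled $2D\times2D$ matrix. It equals the identity, except for a symmetric pair of entries $\mu$ joining its unknowns $D$ and $D+1$. Since $D\ge2$, some window contains both unknowns. This summand thus has $M=0$ and block Jacobi radius $\mu$. **Q.E.D.**

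*Completion of Theorem 2.* Choose $1/4<a_0<\mu/2$ and $a_0<s_0<\mu$ with $\alpha(s_0)>\beta$. Apply Lemma 3 with $\varepsilon$ so small that $1/4<a<\mu/2$ and $\|K\|_2<\mu$. Then $c>1/3$.

By (5), the bracket in (13) equals
$$(1-\rho_0)\,\xi^2(1-c\xi)+\rho_0(1-\xi)\big(c(1+\xi+\xi^2)-\xi\big).$$
Both terms are nonnegative on $[0,1]$. The first is positive for $\xi>0$, and the second at $\xi=0$. So for $\rho_0\ge1/2$, expression (13) is at least $c_1(1-\rho_0)$ on $[0,1]$, with $c_1>0$ independent of $\ell$.

Passing from $\sigma=1$ to the actual $\sigma$ changes $T$ by at most $2(1-\sigma)$ on $[0,1]$. Lemma 4 therefore applies with $1-\rho_0=C_1(1-\sigma)$, for a sufficiently large constant $C_1$ and all large $\ell$. Lemma 1 gives
$$1-\rho_{OG}=O(\ell^{-\alpha(s_0)}),$$
with coupling rank and block size $O(\ell\ln\ell)$. Take $\ell$ to be a small multiple of $r/\ln r$, and append the same summand as above. **Q.E.D.**

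### A.5 Proof of Theorem 3

A $B$-banded matrix has off-diagonal blocks of rank at most $B$. The lower bound follows from (7), since $\alpha(\mu)\le1$ and $1-\mu\ge(1-\rho_{BGS})/2$.

For the upper bound, $A=I$ suffices when $B<18$. Assume from now on that $n=\lfloor B/6\rfloor\ge3$.

*Step 1: nearly singular matrices.* Let $A_0$ be positive semidefinite with kernel $\mathbb Rz$, and positive definite on every window $V_i$ of either method. Let $U_i$ be the orthogonal complement of $V_{i-1}\cap V_i$ in $V_i$, with $V_0=0$. The spaces $U_i$ form a direct sum decomposition of $\mathbb R^N$. For $x=\sum x^i$ with $x^i\in U_i$, define
$$\mathcal C(x)=\sum_i\|x^i\|^2.$$
We claim that, for $A=A_0+\tau I$ and $\tau\downarrow0$,
$$1-\rho=(2+o(1))\,\tau\,z^Tz/\mathcal C(z).\tag{14}$$

At $\tau=0$ the sweep fixes $z$ and is a strict contraction on $\mathbb R^N/\mathbb Rz$. So for small $\tau$ the dominant eigenvalue $\lambda$ is simple, real and close to $1$, with eigenvector $x=z+O(\tau)$. The increments of its sweep lie in the spaces $U_i$ and sum to $(1-\lambda)x$. Hence
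$$(1-\lambda^2)\|x\|^2=(1-\lambda)^2\,\mathcal C(x),$$
where both sides refer to $A$. Since $\|x\|^2=\tau z^Tz+O(\tau^2)$, equation (14) follows.

It therefore suffices to construct a $B$-banded $A_0$ with $\mathcal C_{OG}(z)>(n/16)\,\mathcal C_{BGS}(z)$, because $16/n\le128/B$.

*Step 2: a link with loss $O(1/n)$.* Choose linearly independent unit vectors $\omega_0,\dots,\omega_{n-1}\in\mathbb R^n$, and put $\omega_n=-\omega_0$. Take them so close to equally spaced points on a half circle that the numbers $c_t=\omega_{t-1}\cdot\omega_t\in(0,1)$ satisfy $\prod c_t\ge1-5/n$.

Given $\kappa\in(0,1)$, choose angles $\beta_t\in(0,\pi/2)$ with
$$\tan\beta_{t-1}=c_t\tan\beta_t,\qquad \cos(\beta_0+\beta_n)=\kappa.$$
Adjoin a unit vector $\mathbf u$ orthogonal to $\mathbb R^n$, and put
$$e_t=\cos\beta_t\,(\cos\beta_t\,\mathbf u+\sin\beta_t\,\omega_t).$$
These vectors form a basis of $\mathbb R^{n+1}$, and $e_{t-1}\cdot e_t=\mathbf u\cdot e_t=|e_t|^2$.

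Let $X=e_0^\perp$ and $Y=e_n^\perp$, and give $X\oplus Y$ the form $|p+q|^2$. Let
$$L_t=\{e_0,\dots,e_t\}^\perp,\qquad R_t=\{e_t,\dots,e_n\}^\perp.$$
Addition maps $L_t\oplus R_t$ bijectively onto $e_t^\perp$. So we can write $e_{t-1}-e_t=p_t+q_t$ with $p_t\in L_t$ and $q_t\in R_t$, and this increment is orthogonal to $L_t\oplus R_{t-1}$. For every $s$,
$$e_s\cdot\sum_tq_t=e_s\cdot(e_s-e_n)=e_s\cdot(\mathbf u-e_n).$$
Thus $g=\mathbf u-e_n$ and $h=\mathbf u-e_0$. It follows that $\hat g\cdot\hat h=-\kappa$, and that $\sigma=\sin\beta_0/\sin\beta_n$ satisfies $0<1-\sigma\le5/n$.

Let $O=\{\mathbf u,\omega_0\}^\perp$, a space of dimension $n-1$. In the coordinates $p=v\hat h+o$ and $q=v'\hat g+o'$, with $o,o'\in O$, the form is
$$v^2+v'^2-2\kappa vv'+|o+o'|^2.\tag{15}$$
After scaling, the increments sum to $(v,v',o,o')=(-\sigma,1,0,0)$, and their energies sum to $1-\sigma^2$.

*Step 3: a banded realization.* Put $\ell=\lfloor(D-4n+2)/n\rfloor\ge2$. Block $k$ consists of $\ell$ *layers* $(u_k^j,o_k^j)\in\mathbb R\oplus O$, followed by a *cluster*. The cluster contains $(v_k,o_k^-,o_k^+)\in\mathbb R\oplus O\oplus O$ and at least $2n-1$ dummies. It has fewer than $5n$ unknowns.

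For $W>0$, let $\gamma=1/(2+(\ell-1)/W)$ and $\kappa=\gamma/(1+\gamma)$. Define a quadratic form as the sum of
$$\sum_{k\ge2}(v_{k-1}-u_k^1)^2+\sum_{k\ge1}\Big[W\sum_{j<\ell}(u_k^j-u_k^{j+1})^2+(u_k^\ell-v_k)^2\Big],$$
$$(1+\gamma)(\ell+1)\sum_{k\ge2}\Big[|o_{k-1}^++o_k^1|^2+\sum_{j<\ell}|o_k^j-o_k^{j+1}|^2+|o_k^\ell-o_k^-|^2\Big],$$
and the squares of all unknowns not yet used. Its matrix is $6n$-banded in any bases of the clusters.

In the slide from block $k-1$ to block $k$, the layer unknowns are first exchanged one for one. For $k<m$, minimizing over the layers of block $k$ leaves $(1+\gamma)$ times the form (15) on $(v_{k-1},v_k,o_{k-1}^+,o_k^-)$. So let $o_{k-1}^-$ leave, then follow the flags of Step 2, and then let $o_k^+$ enter. For $k=m$, remove the whole old cluster first, and let $v_m$ be the first coupled unknown of the new cluster to enter.

The dummies make each step an exchange, as in Lemma 1, and surplus dummies are exchanged with one another. For $m\ge3$ the form is positive definite on every window. Indeed, a null vector supported in a window could only come from $p+q=0$ with $p\in L_t$ and $q\in R_t$, and this forces $p=q=0$.

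Let $z$ have all $u$'s and $v$'s equal to $1$, and all other entries zero. Then $z$ is a null vector, and $\mathcal C_{BGS}(z)=2(m-1)$.

To decompose $z$ for the OG method, we use two kinds of vectors supported on the weighted path formed by the $u$'s and $v$'s.

- The vector $\phi_k^j$ equals $0$ at $u_{k-1}^j$ and $1$ at $u_k^j$, is harmonic between these points, and vanishes elsewhere. It spans the space $U_i$ of the step at which $u_k^j$ enters.
- The vector $\psi_k$ equals $-\sigma$ at $v_{k-1}$ and $1$ at $v_k$, is harmonic between these points, and vanishes elsewhere. For $k<m$ it is the sum of the increments of Step 2, each extended to the layers by minimizing the form. These extended increments lie in distinct spaces $U_i$, and their energies sum to $(1+\gamma)(1-\sigma^2)$. For $k=m$, replace $\sigma$ by $0$; then $\psi_m$ spans a single $U_i$.

A unit triangular system determines coefficients such that
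$$z-\sum_{k\ge2}\Big(\sum_jc_k^j\phi_k^j+g_k\psi_k\Big)\in H_1 .$$

Let $W\to\infty$ with $m$ fixed. Then $\gamma\to1/2$, and $\sigma$ tends to its value for $\kappa=1/3$. The vector $\phi_k^j$ tends to $1/2$ at $v_{k-1}$, to $1$ at $u_k^1,\dots,u_k^j$, and to $0$ elsewhere. The vector $\psi_k$ tends to $(1-\sigma)/2$ at all $u_k^j$.

For $3\le k<m$, the limiting equations at $u_k^1$ and $v_{k-1}$ are
$$\sum_jc_k^j+\frac{1-\sigma}2\,g_k=1,\qquad g_{k-1}-\sigma g_k+\frac12\sum_jc_k^j=1 .$$
They give
$$g_{k-1}=\frac12+\frac{1+3\sigma}4\,g_k.$$
The starting value $g_{m-1}$ does not depend on $m$. So $g_k\to2/(3(1-\sigma))$ as $m-k\to\infty$. The contribution of the link in slide $k$ to $\mathcal C_{OG}(z)$ then tends to
$$\frac32(1-\sigma^2)\cdot\frac4{9(1-\sigma)^2}=\frac23\cdot\frac{1+\sigma}{1-\sigma}\ge\frac{2n}{15}.$$
Taking first $m$ and then $W$ large, we obtain $\mathcal C_{OG}(z)>(n/16)\,\mathcal C_{BGS}(z)$.

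Finally, add a small positive multiple of the squares of all the $o$'s, which reduces the kernel to $\mathbb Rz$. Perturb the flags inside the clusters as in Lemma 1, so that they become coordinate flags. The quantity $\mathcal C(z)$ is continuous under both changes, because the form is positive definite on the windows. The strict inequality therefore persists. The resulting matrix $A_0$ is $B$-banded, and (14) completes the proof. **Q.E.D.**

## References

[1] J. M. Bioucas-Dias, "An overlapped group iterative method for solving linear systems," manuscript, Instituto Superior Técnico, 2001.

[2] D. M. Young, *Iterative Solution of Large Linear Systems*, Academic Press, New York, 1971.

[3] M. Benzi, A. Frommer, R. Nabben, and D. B. Szyld, "Algebraic theory of multiplicative Schwarz methods," *Numer. Math.*, vol. 89, pp. 605–639, 2001.

[4] J. H. Bramble, J. E. Pasciak, J. Wang, and J. Xu, "Convergence estimates for product iterative methods with applications to domain decomposition," *Math. Comp.*, vol. 57, pp. 1–21, 1991.

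[5] J. Xu, "Iterative methods by space decomposition and subspace correction," *SIAM Review*, vol. 34, pp. 581–613, 1992.

[6] M. Griebel and P. Oswald, "On the abstract theory of additive and multiplicative Schwarz algorithms," *Numer. Math.*, vol. 70, pp. 163–180, 1995.

[7] C. Echeverría, J. Liesen, and P. Tichý, "Analysis of the multiplicative Schwarz method for matrices with a special block structure," *Electron. Trans. Numer. Anal.*, vol. 54, pp. 31–50, 2021.

[8] O. A. Krzysik, B. S. Southworth, and B. Philip, "Overlapping Schwarz methods are not anisotropy-robust multigrid smoothers," arXiv:2501.00938, 2025.

[9] C. Garoni, A. Rifqui, and S. Serra-Capizzano, "Analysis of block Jacobi/Gauss-Seidel and additive/multiplicative Schwarz preconditioning through the theory of GLT sequences, with applications to domain decomposition discretizations," arXiv:2608.15183, 2026.

[10] B. Misra and E. C. G. Sudarshan, "The Zeno's paradox in quantum theory," *J. Math. Phys.*, vol. 18, pp. 756–763, 1977.

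[11] S. Denisov, "The growth of polynomials orthogonal on the unit circle with respect to a weight $w$ that satisfies $w,w^{-1}\in L^\infty(\mathbb T)$," arXiv:1611.00267, 2016.
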